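\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf The cost in time of few switches\\ under second order controllability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric system can cross a hypersurface with one switch whenever a Lie bracket of two of its vector fields is transversal. We ask how much time is lost by switching so little. Controls range in a Euclidean ball, the target is defined by $c$ smooth inequalities, and the initial point tends to a boundary point where a combination of the fields and their first brackets points strictly inward. We study the worst limiting ratio, over all such systems in all dimensions, between the minimum time with $N-1$ switches and the true minimum time. For $c=1,2$ it is infinite with one switch, and exactly $\sqrt{(N/\pi)\tan(\pi/N)}$ for $N\ge3$. Thus a second switch brings the loss below $29\%$. For general $c$ the ratio is finite if and only if at least $2\lfloor\sqrt c\rfloor$ switches are allowed. We also find its sharp asymptotics as $c\to\infty$ and $\sqrt c/N$ tends to a limit smaller than $1/2$.
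\end{abstract}

\section{Introduction}

Let $\sigma\in C^1(\R^n;\R^{n\times m})$ have columns $\sigma_1,\dots,\sigma_m$. Our object is the symmetric system
\begin{equation}\label{eqsys}
\dot x_t=\sigma(x_t)a_t,\qquad x_0=x,\qquad |a_t|\le1,
\end{equation}
where $|\cdot|$ is the Euclidean norm. Given $u\in C^2(\R^n;\R^c)$ and a point $\bar x$ with $u(\bar x)=0$, the target is
$${\bf T}=\{x:u_1(x)\le0,\dots,u_c(x)\le0\}.$$
One should think of a smooth boundary if $c=1$, and of a corner with $c$ faces in general. We assume the classical second order condition
\begin{equation}\tag{H}
\text{there is } w\in\operatorname{span}\{\sigma_i(\bar x),[\sigma_i,\sigma_j](\bar x)\}_{i,j}\text{ such that }\nabla u_r(\bar x)\cdot w<0\text{ for } r=1,\dots,c.
\end{equation}
Let $T(x)$ be the minimum time to reach $\bf T$ with measurable controls. Let $T_N(x)$ be the minimum time with controls made of at most $N$ constant pieces of arbitrary durations, that is, with at most $N-1$ switches.

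For $c=1$, Soravia \cite{s1} showed that one switch is enough to attain the target in small time, although the usual commutator of flows takes three. He obtains the two controls from an eigenvector of a symmetric matrix $K$, whose least eigenvalue gives the best rate of decrease of $u$ along two arcs of equal duration. This leaves open whether such a trajectory is nearly time optimal, and what a further switch would gain. We measure the loss by
$$\Pi(N,c)=\sup\ \limsup_{x\to\bar x,\ x\notin{\bf T}}\frac{T_N(x)}{T(x)},$$
the supremum being over all $n,m,\sigma,u,\bar x$ that satisfy (H). Since neither the dimensions nor the curvature of the target are bounded, it is not clear that $\Pi$ is ever finite.

In this paper we prove that $\Pi(N,c)$ is finite exactly when $N\ge2\lfloor\sqrt c\rfloor+1$ (Theorem \ref{thmfinite}). In particular one switch can be slower than the optimum by any factor, and this already happens for balls in the Heisenberg system. For one or two faces we obtain the exact value (Theorem \ref{thmtwo})
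$$\Pi(N,1)=\Pi(N,2)=\sqrt{\frac N\pi\tan\frac\pi N},\qquad N\ge3,$$
which is $1.286\ldots$ for two switches. For any $c$ and $N\ge3\sqrt c$, the loss $\Pi^2-1$ is comparable to $c/N^2$. If $c\to\infty$ and $\pi\sqrt c/N\to\beta<\pi/2$, then (Theorem \ref{thmmany})
$$\Pi^2\to-\frac{2\log\cos\beta}{\beta^2}\quad\text{if }\beta>0,\qquad \Pi^2-1\sim\frac{\pi^2c}{6N^2}\quad\text{if }\beta=0.$$

Work on small time attainability has mostly aimed at the continuity and the H\"older exponent of $T$. Second order conditions for general nonlinear systems, including targets with corners, are in \cite{s2}. Nonsmooth data are treated by Bardi, Feleqi and Soravia \cite{bfs}, and conditions of any order for manifolds are in \cite{s3}. The constants in those estimates depend on the system. We do not know of an earlier comparison of $T_N$ with $T$ that is uniform over systems. The iterated integrals of paths with $N$ segments have been studied algebraically \cite{afs,lp}, whereas our question concerns their length.

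Several of our tools are classical. The number $(N/\pi)\tan(\pi/N)$ is the isoperimetric quotient of the regular $N$-gon, which Schoenberg \cite{sc} treated by finite Fourier series. Optimal loops in free nilpotent groups of step two were found by Gaveau \cite{ga} and Brockett \cite{br}, and dual formulas for the distance in step two groups are developed by Li \cite{li}. Lemma \ref{lemrank} is a weighted form of the rank reduction of Barvinok \cite{ba} and Pataki \cite{pa}. The hidden convexity used for $c\le2$ is familiar in complex quadratic programming \cite{hz}. The Legendre expansion of the area comes from stochastic numerics, see Foster and Habermann \cite{fh} and the work of Kuznetsov cited there.

Throughout, $s=\lfloor\sqrt c\rfloor$. We write $e_i$ for the canonical basis, $\ii$ for the imaginary unit and $y^*$ for the conjugate transpose of $y$.

\section{Preliminaries}

\subsection{Estimates of trajectories}

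We rescale time to $[0,1]$ and call any $a\in L^2(0,1;\R^m)$ a control. Its path is $t\mapsto\int_0^ta$. Its displacement, area and energy are
$$z(a)=\int_0^1a_t\,dt,\qquad A(a)=\frac12\iint_{r<t}a_r\wedge a_t\,dr\,dt\in\Lambda^2\R^m,\qquad E(a)=\int_0^1|a_t|^2dt.$$
Let $x^{\tau,a}$ be the value at time $1$ of the solution of $\dot x_t=\tau\sigma(x_t)a_t$ starting at $x$. After reparametrization, system \eqref{eqsys} reaches this point within time $\tau\sqrt{E(a)}$. It does so with at most $N$ pieces if $a$ has $N$ constant pieces.

Write $\sigma_iu=Du\,\sigma_i$. Define a quadratic map $Q$ and a linear map $B:\Lambda^2\R^m\to\R^c$ by
$$Q(z)=\frac12\sum_{i,j}\sigma_i\sigma_ju(\bar x)z_iz_j,\qquad B(e_i\wedge e_j)=Du\,[\sigma_i,\sigma_j](\bar x).$$

\begin{prop}
As $x\to\bar x$ and $\tau\to0$, uniformly over controls of bounded energy,
\begin{equation}\label{eqexp}
u(x^{\tau,a})=u(x)+\tau\,Du\,\sigma(x)z(a)+\tau^2\big(Q(z(a))+BA(a)+o(1)\big).
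\end{equation}
\end{prop}
\begin{proof}
Two integrations along the trajectory give the first two terms and the exact remainder
$$\tau^2\sum_{i,j}\iint_{r<t}\sigma_i\sigma_ju(x_r)\,a_r^ia_t^j\,dr\,dt.$$
Replace $x_r$ by $\bar x$ using continuity, and split $\iint_{r<t}a^i_ra^j_t$ into its symmetric part $z_iz_j/2$ and its skew part.
\end{proof}

\subsection{Area and frequencies}

The operator $Jf(t)=\frac12\int_0^1\operatorname{sgn}(t-r)f(r)\,dr$ is compact and skew on $L^2(0,1)$, has norm at most $1/2$, and satisfies $A(a)=\frac12\int_0^1Ja\wedge a$. For a closed subspace $V$ let $J_V$ be the compression of $J$ to $V$. We write its nonzero eigenvalues as $\pm\ii/\omega_j(V)$, with $0<\omega_1\le\omega_2\le\cdots$, and call the $\omega_j$ the frequencies of $V$. By the min-max principle,
\begin{equation}\label{eqinter}
\omega_j(V)\le\omega_{j+d}(W)\qquad\text{if $V\subset W$ has codimension $d$.}
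\end{equation}
Choose orthonormal $\varphi_j,\chi_j\in V$ with $J_V\varphi_j=\chi_j/\omega_j$ and $J_V\chi_j=-\varphi_j/\omega_j$. A control is \emph{in $V$} if its components are. Such a control has the form $a=a_0+\sum_j\sqrt{\omega_j}(p_j\varphi_j+q_j\chi_j)$ with $J_Va_0=0$. We call $y_j=p_j+\ii q_j\in\C^m$ its coordinates in $V$. With the notation $[p+\ii q]=p\wedge q$,
\begin{equation}\label{eqnormal}
A(a)=\sum_j[y_j],\qquad E(a)=E(a_0)+\sum_j\omega_j|y_j|^2.
\end{equation}

\begin{lemma}\label{lemfreq}
Let $X$ be the space of step functions on a partition of $[0,1]$ with lengths $\tau_l$, and put $\theta(\lambda)=\sum_l2\arctan(\lambda\tau_l/2)$. Alternatively let $X=L^2(0,1)$ and $\theta(\lambda)=\lambda$. Let $X_1\subset X$ consist of the functions with zero mean.

(i) The frequencies of $X_1$ are the solutions of $\theta(\omega_j)=2\pi j$, $j\ge1$.

(ii) Let $m=2$, so that $A$ is a scalar. If $0<\theta(\lambda)<2\pi$, then
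$$\min\{E(a)-2\lambda A(a):a\text{ in }X,\ z(a)=z\}=\frac\lambda2\cot\frac{\theta(\lambda)}2\,|z|^2.$$
\end{lemma}
\begin{proof}
For $\lambda>0$ consider the complex valued $a$ in $X$ such that $a-\ii\lambda J_Xa$ is a constant $\gamma$. The function $q=\gamma+\ii\lambda Ja$ satisfies $\dot q=\ii\lambda a$, and $a$ is its projection on $X$. In the case of step functions, $q$ is therefore affine on the $l$-th interval and is multiplied across it by $(1+\ii\lambda\tau_l/2)/(1-\ii\lambda\tau_l/2)$. In both cases each value of $q(0)$ gives exactly one solution, and
$$q(1)=e^{\ii\theta(\lambda)}q(0),\qquad q(0)=\gamma-\tfrac{\ii\lambda}2z(a),\qquad q(1)=\gamma+\tfrac{\ii\lambda}2z(a).$$
The nonzero solutions with $z(a)=0$ are the eigenfunctions of $J_{X_1}$ for the eigenvalue $-\ii/\lambda$. This proves (i).

For (ii) identify $\R^2$ with $\C$. Then $E-2\lambda A$ is the form of $1-\ii\lambda J_X$, and it is coercive on $X_1$ by (i). The minimizer solves the equation above, and the minimum equals $\operatorname{Re}(\bar\gamma z)$. The displayed relations give $\gamma=\frac\lambda2\cot(\theta/2)z$.
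\end{proof}

Let $X^N$ be the space of step functions on $N$ equal intervals, and let $X^\infty=L^2(0,1)$. Then
\begin{equation}\label{eqfreq}
\omega_j(X^\infty_1)=2\pi j,\qquad \omega_j(X^N_1)=2N\tan\frac{\pi j}N\quad(1\le j<N/2).
\end{equation}
By concavity, any partition into at most $N$ intervals has $\theta(\lambda)\le2N\arctan(\lambda/2N)$. Hence it has fewer than $N/2$ frequencies, and $\omega_j\ge2N\tan(\pi j/N)$.

\subsection{Rank reduction}

\begin{lemma}\label{lemrank}
Let $0<\lambda_1\le\lambda_2\le\cdots$. For a Hermitian matrix $H\ge0$ with eigenvalues $h_1\ge h_2\ge\cdots$ put $\Phi(H)=\sum\lambda_jh_j$. Let $H=\sum_jy_jy_j^*$ with $\sum\lambda_j|y_j|^2<\infty$.

(i) We have $\Phi(H)\le\sum\lambda_j|y_j|^2$.

(ii) If $\mathcal L$ is a real linear map from Hermitian matrices to $\R^c$, there are vectors $y_1',\dots,y_s'$ such that
$$|y_1'|\ge\dots\ge|y_s'|,\qquad \mathcal L\Big(\sum_{j\le s}y_j'y_j'^*\Big)=\mathcal L(H),\qquad\sum_{j\le s}\lambda_j|y_j'|^2\le\sum_j\lambda_j|y_j|^2.$$
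\end{lemma}
\begin{proof}
With $\lambda_0=0$ we have $\Phi(H)=\sum_{r\ge0}(\lambda_{r+1}-\lambda_r)\sum_{j>r}h_j$. The inner sum is the minimum of $\operatorname{Tr}(PH)$ over orthogonal projections $P$ of corank at most $r$, so $\Phi$ is concave. Choosing $P$ with kernel spanned by $y_1,\dots,y_r$ gives (i).

Minimize $\Phi$ over $\{H'\ge0:\mathcal L(H')=\mathcal L(H)\}$, and take a minimizer $H'$ of least rank $r$. If $r^2>c$, there is a Hermitian $Z\ne0$, supported on the range of $H'$, with $\mathcal L(Z)=0$. The interval $\{t:H'+tZ\ge0\}$ contains $0$ in its interior and has a finite endpoint, where the rank drops. The concave function $\Phi(H'+tZ)$ has an interior minimum on this interval and is thus constant. This contradicts the choice of $H'$. Hence $r\le s$, and the spectral decomposition of $H'$ gives (ii).
\end{proof}

Since $[y]$ is a linear function of $yy^*$, part (ii) applies to the constraint $B\sum[y_j']=B\sum[y_j]$.

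\section{Symmetric systems}

We now reduce the problem to one about areas. Given a linear map $B:\Lambda^2\R^m\to\R^c$, write $a'\sim a$ if $z(a')=z(a)$ and $BA(a')=BA(a)$. Let $\kappa(N,c)\in[1,\infty]$ be the infimum of the numbers $\kappa$ with the following property: for all $m$, $B$ and $a$, there is $a'\sim a$ in $X^N$ with $E(a')\le\kappa E(a)$. Put also
$$\Gamma(N,s)=\frac{\sum_{j\le s}N\tan(\pi j/N)}{\sum_{j\le s}\pi j}\quad\text{if }N>2s,\qquad\Gamma(N,s)=\infty\quad\text{if }N\le2s.$$

\begin{theorem}\label{thmred}
For all $N,c\ge1$ we have $\Gamma(N,s)\le\Pi(N,c)^2\le\kappa(N,c)$.
\end{theorem}
\begin{proof}
1. Let $\kappa>\kappa(N,c)$ and consider a system satisfying (H). Write
$$w=\sigma(\bar x)z^0+\sum_{i<j}A^0_{ij}[\sigma_i,\sigma_j](\bar x),$$
and fix a closed path of area $A^0=\sum_{i<j}A^0_{ij}e_i\wedge e_j$. Let $|a|\le1$ and $\eps,\tau\in(0,1]$. Follow the path of $a$, then the closed path dilated by $\sqrt\eps$, then the segment $\eps\tau z^0$. At constant speed this defines a control $\tilde a$ with
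$$z(\tilde a)=z(a)+\eps\tau z^0,\qquad A(\tilde a)=A(a)+\eps A^0+O(\tau),\qquad\sqrt{E(\tilde a)}\le1+C_0\sqrt\eps,$$
where $C_0$ does not depend on $a,\eps,\tau$. Choose $a'\sim\tilde a$ in $X^N$ with $E(a')\le\kappa E(\tilde a)$. By \eqref{eqexp}, uniformly in $a$,
\begin{equation}\label{eqgain}
u(x^{\tau,a'})=u(x^{\tau,a})+\tau^2\big(\eps Du(\bar x)w+o(1)\big).
\end{equation}
Taking $a=0$ shows that $T(x)\to0$ as $x\to\bar x$. Next, for $x\notin\bf T$ choose $\tau\le(1+\eps)T(x)$ and $a$ with $x^{\tau,a}\in\bf T$. For $x$ near $\bar x$, \eqref{eqgain} gives $x^{\tau,a'}\in\bf T$. Therefore
$$T_N(x)\le\sqrt\kappa\,(1+C_0\sqrt\eps)(1+\eps)T(x),$$
and the upper bound follows.

2. Since an inequality may be repeated, it suffices to prove the lower bound for $c=s^2$. Identify $\R^m=\R^{2s}$ with $\C^s$, and define a real linear map $G$ from $\Lambda^2\R^m$ to Hermitian $s\times s$ matrices by
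\begin{equation}\label{eqG}
G(p\wedge q)=\frac{qp^*-pq^*}{2\ii}=\frac14(p-\ii q)(p-\ii q)^*-\frac14(p+\ii q)(p+\ii q)^*.
\end{equation}
The Hermitian matrices have a basis of positive semidefinite elements. Its sum is positive definite, so after a congruence we may assume that the sum is $I$. Let $BA\in\R^c$ be the coordinates of $G(A)$ in this basis, and let ${\bf 1}=(1,\dots,1)$. Then $BA\ge\bf 1$ componentwise implies $G(A)\ge I$. For $M>0$ consider on $\R^m\times\R^c$
\begin{equation}\label{eqmodel}
\dot z=a,\qquad\dot Y=\tfrac12B(z\wedge a),\qquad u_r(z,Y)=M|z|^2-Y_r,\qquad\bar x=0.
\end{equation}
Here $[\sigma_i,\sigma_j]=(0,B(e_i\wedge e_j))$. Since $G(\sum_{j\le s}e_j\wedge\ii e_j)=I$, condition (H) holds with $w=(0,{\bf 1})$.

By homogeneity the value of $T_N/T$ at $(0,-\delta^2{\bf 1})$ does not depend on $\delta>0$, so we take $\delta=1$. The control in $X_1^\infty$ with $p_j=e_j$, $q_j=\ii e_j$ for $j\le s$ shows that $T^2\le\sum_{j\le s}4\pi j$ for every $M$.

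Suppose that $\ell=\liminf_{M\to\infty}T_N$ is finite. By compactness there is a closed polygon with at most $N$ sides, length at most $\ell$ and $BA\ge\bf 1$. Run it at constant speed and use \eqref{eqnormal} in the space $X_1$ of its partition. With $v_j=(p_j-\ii q_j)/2\in\C^s$, formula \eqref{eqG} gives $\sum v_jv_j^*\ge G(A)\ge I$. There are thus at least $s$ frequencies, which forces $N>2s$. By Lemma \ref{lemrank}(i),
$$\sum_{j\le s}2N\tan\frac{\pi j}N\le\sum_{j\le s}\omega_j\le\sum_j\omega_j|v_j|^2\le\frac12\sum_j\omega_j(|p_j|^2+|q_j|^2)\le\frac{\ell^2}2.$$
Comparing with the bound on $T^2$ completes the proof.
\end{proof}

\begin{rem}\label{remsym}
Let $c=1$ and $\nabla u\,\sigma(\bar x)=0$. The matrix $K$ of \cite{s1} has a negative eigenvalue when (H) holds and in one further case, namely $B=0$ and $Q(v)<0$ for a unit vector $v$. In that case switches bring no gain to leading order. Indeed by \eqref{eqexp} one of the two constant controls $a'=z(a)\pm\eps v$ satisfies
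$$u(x^{\tau,a'})\le u(x^{\tau,a})+\tau^2(\eps^2Q(v)+o(1)),$$
and the argument of step 1 gives $T_1/T\to1$. Our upper bounds for $c=1$ therefore hold whenever the criterion of \cite{s1} applies.
\end{rem}

\begin{rem}
In a Carnot group of step two whose second layer has dimension $c$, the relation $a'\sim a$ says that two horizontal curves have the same endpoint. Hence any two points are joined by a horizontal polygon with at most $N$ sides and length at most $\sqrt{\kappa(N,c)}$ times their distance, whenever this constant is finite.
\end{rem}

\section{Analysis of $\kappa$}

\subsection{The number of switches}

\begin{theorem}\label{thmfinite}
$\Pi(N,c)$ is finite if and only if $N\ge2s+1$. In that case $\Pi(N,c)\le\sqrt2\,(2s+1)$.
\end{theorem}
\begin{proof}
Necessity is contained in Theorem \ref{thmred}. As $\Pi$ is nonincreasing in $N$, it remains to show that $\kappa(N,c)\le2N^2$ for $N=2s+1$. By \eqref{eqnormal} in $L^2$, any control has $A(a)=\sum[y_j]$ with $\sum|y_j|^2\le E(a)/2$. Lemma \ref{lemrank}, with all weights equal to $1$, reduces the sum to $s$ terms. By \eqref{eqfreq} we obtain $v$ in $X_1^N$ with
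$$BA(v)=BA(a),\qquad E(v)\le N\tan\frac{\pi s}N\,E(a)=N\cot\frac\pi{2N}\,E(a)\le N^2E(a).$$
The step function $\zeta$ with values $N,-N,N,\dots,N$ has mean $1$ and satisfies $J_{X^N}\zeta=0$. So both controls $z(a)\zeta\pm v$ are equivalent to $a$. One of them has energy at most $N^2|z(a)|^2+E(v)\le2N^2E(a)$.
\end{proof}

\subsection{One or two faces}

\begin{theorem}\label{thmtwo}
If $c\le2$ and $N\ge3$, then $\Pi(N,c)^2=\kappa(N,c)=\frac N\pi\tan\frac\pi N$.
\end{theorem}
\begin{proof}
Put $\kappa=\frac N\pi\tan\frac\pi N=\Gamma(N,1)$. Fix $B$ and $a$, and let $z=z(a)$. By Theorem \ref{thmred} it suffices to show that $(BA(a),\kappa E(a))$ belongs to the closed set
$$\mathcal K=\{(BA(a'),e):a'\text{ in }X^N,\ z(a')=z,\ e\ge E(a')\}.$$

1. We claim that $\mathcal K$ is convex. Write $a'=z+v$, where $v$ has coordinates $y_j$ in $X_1^N$. Then $A(a')$ is the sum of $\sum[y_j]$ and a linear function of $v$. Represent the component of $v$ in the kernel of $J_{X_1^N}$, in orthonormal coordinates, as the real part of a complex vector $y_0$. Put
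$$\xi=(1,y_0,\sqrt{\omega_1}y_1,\sqrt{\omega_2}y_2,\dots).$$
Then $BA(a')$ is a real linear function of $\xi\xi^*$, and $E(a')\le|z|^2-1+|\xi|^2$, with equality if $y_0$ is real.

Apply Lemma \ref{lemrank}, with weights $1$, to a convex combination of two such matrices. We preserve the value of $BA$ and the first diagonal entry. These are at most three constraints and $\lfloor\sqrt3\rfloor=1$, so the result is a single vector. Its first entry has modulus $1$, and a change of phase makes it equal to $1$. This proves the claim.

2. If the point is not in $\mathcal K$, separation gives $\mu_0\ge0$ and $\mu\in\R^c$ with
\begin{equation}\label{eqsep}
\mu_0\kappa E(a)-\mu\cdot BA(a)<\inf\{\mu_0E(a')-\mu\cdot BA(a'):a'\text{ in }X^N,\ z(a')=z\}.
\end{equation}
The normal form of a skew matrix gives $\mu\cdot BA=\sum_r2\lambda_rA_r$. Here $\lambda_r>0$, and the $A_r$ are the areas of the projections on mutually orthogonal oriented planes. Inequality \eqref{eqsep} survives a small increase of $\mu_0$. After normalizing we may thus assume that $\mu_0=1$ and that no $\lambda_r$ equals $2\pi\kappa=\omega_1(X_1^N)$. Then every $\lambda_r$ is smaller than $2\pi\kappa$, since otherwise the infimum would be $-\infty$.

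Both sides of \eqref{eqsep} split over the planes and their orthogonal complement. On the complement a constant $a'$ does at least as well as $a$, because $\kappa\ge1$. For the planes note that
$$N\arctan\frac\lambda{2N}\ge\frac\lambda{2\kappa},\qquad0\le\lambda\le2\pi\kappa,$$
since the left side is concave and equality holds at both ends. Let $a_r,z_r$ be the projections of $a,z$ on the $r$-th plane. By Lemma \ref{lemfreq}(ii), used for $X^N$ and then for $X^\infty$, this plane contributes to the infimum
$$\frac{\lambda_r}2\cot\Big(N\arctan\frac{\lambda_r}{2N}\Big)|z_r|^2\le\frac{\lambda_r}2\cot\frac{\lambda_r}{2\kappa}\,|z_r|^2\le\kappa E(a_r)-2\lambda_rA(a_r).$$
Summing these inequalities contradicts \eqref{eqsep}.
\end{proof}

\subsection{Many faces}

For $c\ge3$ we no longer have convexity. Instead we copy the low modes of a control, which carry its displacement, and reduce the rank of the remaining ones. In this subsection $C$ denotes absolute constants.

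Let $P_l$, $l\ge0$, be the orthonormal Legendre polynomials on $[0,1]$. Let $P_l^N$, $l<N$, be the orthonormal basis of $X^N$ obtained from $1,t,t^2,\dots$ sampled at the midpoints. We allow $N=\infty$, with $P^\infty_l=P_l$. Denote by $X_k^N$ the closed span of the $P^N_l$ with $l\ge k$, and for $l\ge1$ put
$$b_l=\frac1{2\sqrt{4l^2-1}}\in\Big[\frac1{4l},\frac1{4l-1}\Big],\qquad\rho_l=\sqrt{1-l^2/N^2}.$$
The norms of the monic orthogonal polynomials of degrees $l$ and $l-1$ have ratio $lb_l\rho_l$, see \cite[\S2.8]{sz}. The operator $J_{X^N}$ sends a monic polynomial of degree $l-1$ to a polynomial with leading term $t^l/l$. Being skew, it is therefore tridiagonal in this basis, with subdiagonal entries $b_l\rho_l$. It follows that
\begin{equation}\label{eqleg}
A\Big(\sum_l\alpha_lP^N_l\Big)=\sum_{l\ge1}b_l\rho_l\,\alpha_{l-1}\wedge\alpha_l.
\end{equation}
Given $a=\sum\alpha_lP_l$ and $k\ge1$, we cut $a$ into
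$$a^-=\sum_{l\le k}\alpha_lP_l,\qquad a^+=\sum_{l\ge k}\alpha_lP_l.$$
The mode $k$ occurs in both parts, so that $A(a)=A(a^-)+A(a^+)$.

\begin{lemma}\label{lemglue}
Let $k\le N/4$, and let $v$ be a control in $X^N_{k+2}$ with $BA(v)=BA(a^+)$. Then there is $a'\sim a$ in $X^N$ with
$$E(a')\le\sum_{l\le k}\Big(1+\frac{l(l+1)}{2N^2}+C\frac{l^4}{N^4}\Big)|\alpha_l|^2+E(v).$$
\end{lemma}
\begin{proof}
Define $g_0=1$ and $g_l=1/(\rho_lg_{l-1})$, and let $a'=\sum_{l\le k}g_l\alpha_lP_l^N+v$. The mode $k+1$ is absent, so \eqref{eqleg} gives $a'\sim a$. Write $-\log(1-x)=x+f(x)$, where $f$ is increasing and $0\le f(x)\le x^2$ on $[0,1/2]$. Then
$$\log g_l^2=\sum_{i=1}^l(-1)^{l-i}\Big(\frac{i^2}{N^2}+f\Big(\frac{i^2}{N^2}\Big)\Big)\le\frac{l(l+1)}{2N^2}+\frac{l^4}{N^4},$$
and the estimate follows.
\end{proof}

We use two kinds of cut. The first is made at a bounded index.

\begin{lemma}\label{lemlow}
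For each $\eps>0$ there is $k_\eps$ with the following property. If $E(a)=1$, then for some $1\le k\le k_\eps$ the coordinates $y_j$ of $a^+$ in $X_1^\infty$ satisfy
$$E(a^-)+\sum_j2\pi(j+k+1)|y_j|^2\le1+\eps.$$
\end{lemma}
\begin{proof}
Put $W_k=\sum_{l\ge k}(k/l)^2|\alpha_l|^2$. We have $E(a^-)+\sum2\pi j|y_j|^2=1+|\alpha_k|^2\le1+W_k$. By the Cauchy--Schwarz inequality and the tridiagonal form of $J$,
$$\sum_j|y_j|^2\le\|a^+\|_{L^2}\|Ja^+\|_{L^2}\le2\Big(\sum_{l\ge k}b_l^2|\alpha_l|^2\Big)^{1/2}\le\frac{\sqrt{W_k}}k.$$
The quantity in the statement is thus at most $1+W_k+4\pi\sqrt{W_k}$. Finally $\sum_{i\ge0}W_{2^i}\le4/3$, so for each integer $R\geq1$ some $k\le2^R$ has $W_k\le4/(3R)$.
\end{proof}

The second cut is made well above $s$.

\begin{lemma}\label{lemhigh}
If $100s\le k\le N/4$, there is $v$ in $X^N_{k+2}$ with $BA(v)=BA(a^+)$ and
$$E(v)\le\frac{11}9\sum_{l\ge k}\frac kl|\alpha_l|^2.$$
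\end{lemma}
\begin{proof}
We have $A(a^+)=\sum_{l>k}[\sqrt{b_l}(\alpha_{l-1}+\ii\alpha_l)]$ and $b_l+b_{l+1}\le1/(2l)$. Lemma \ref{lemrank} gives $y_1',\dots,y'_s$ with
$$B\sum_j[y_j']=BA(a^+),\qquad\sum_j|y_j'|^2\le\sum_{l\ge k}\frac{|\alpha_l|^2}{2l}.$$
Let $L=\lfloor k/8\rfloor\ge12s$ and $b=b_{k+L}\rho_{k+L}$. Since $k+L\le9k/8\le9N/32$, we have $b\ge0.959\cdot2/(9k)$. The skew tridiagonal matrix of size $L-1$ with subdiagonal entries $b$ has frequencies $1/(2b\cos(\pi j/L))$. As $\cos(\pi/12)>0.965$, the first $s$ of them are at most $22k/9$. As in \eqref{eqnormal}, there are then vectors $\xi_{k+2},\dots,\xi_{k+L}\in\R^m$ with
$$b\sum_{l=k+3}^{k+L}\xi_{l-1}\wedge\xi_l=\sum_j[y_j'],\qquad\sum_l|\xi_l|^2\le\frac{22k}9\sum_j|y_j'|^2.$$
Define $r_{k+L}=1$ and, going downward, $r_{l-1}r_lb_l\rho_l=b$. Then $-\log r_{l-1}$ is the alternating sum of the decreasing nonnegative numbers $\log(b_i\rho_i/b)$, $l\le i\le k+L$. Hence all $r_l\le1$, and $v=\sum r_l\xi_lP_l^N$ has the required properties.
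\end{proof}

Call a control \emph{optimal} if it has the least energy in its equivalence class. Every class contains one, since $z$ and $A$ are weakly sequentially continuous. The next result bounds the curvature of the path of an optimal control.

\begin{prop}\label{propcurv}
An optimal control with $E(a)=1$ is smooth, $|\dot a|$ is constant, and
$$\sum_ll(l+1)|\alpha_l|^2=\frac{|\dot a|^2}6,\qquad\sum_ll^4|\alpha_l|^2\le Cs^4.$$
Let $\Lambda_c$ be the supremum of $|\dot a|$ over all such controls, for all $m$ and $B$. Then $\Lambda_c\le Cs$ and $\limsup_{c\to\infty}\Lambda_c/s\le\sqrt2\,\pi$.
\end{prop}
\begin{proof}
1. Smoothness is known, see \cite{gk}, and we recall the argument. Replace $\R^m$ by the smallest subspace $W$ containing almost all values of $a$, and $\R^c$ by $B(\Lambda^2W)$. The gradient of $\gamma\cdot z+\mu\cdot BA$ at $a$ is $\gamma+\Omega Ja$, where $\Omega p\cdot q=\mu\cdot B(p\wedge q)$. If it vanishes then $\Omega a=0$, whence $\Omega=0$, $\mu=0$ and $\gamma=0$. So the constraints are regular, and the multiplier rule gives $\dot a=\Omega a$ for a skew matrix $\Omega$. In particular $\dot a$ and $\ddot a$ are orthogonal and have constant norms. Legendre's equation $-(t(1-t)P_l')'=l(l+1)P_l$ now yields
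\begin{equation}\label{eqmom}
\sum l(l+1)|\alpha_l|^2=\frac{|\dot a|^2}6,\qquad\sum l^2(l+1)^2|\alpha_l|^2=\frac{|\ddot a|^2}{30}+\frac{|\dot a|^2}3.
\end{equation}

2. Optimality and Lemmas \ref{lemglue} and \ref{lemhigh}, with $N=\infty$, give
$$\sum_{l>k}|\alpha_l|^2\le\frac{11}9\sum_{l\ge k}\frac kl|\alpha_l|^2,\qquad k\ge100s.$$
Multiply by $k^3$ and sum over $k\ge100s$. All sums converge by \eqref{eqmom}, and we get
$$\sum_l\frac{(l-1)^4-(100s)^4}4|\alpha_l|^2\le\frac{11}9\sum_l\Big(\frac{l^4}5+l^3\Big)|\alpha_l|^2.$$
As $11/45<1/4$, this implies $\sum l^4|\alpha_l|^2\le Cs^4$. By \eqref{eqmom} and the Cauchy--Schwarz inequality, $|\dot a|\le Cs$ and $|\ddot a|\le Cs^2$.

3. Fix $0<\eta<1/\pi$ and $\eps>0$. Put $R=(\pi\eta)^{-2}$, $\psi(x)=\min(x^2,R)$ and $\delta=1/(3R)$. Cut $a$ as in Lemma \ref{lemlow}, and let
$$d=k+1,\qquad\Psi=\sum_j\psi(j/s)\,2\pi j|y_j|^2,\qquad\lambda_j=2\pi\big(j+d-\delta j\psi(j/s)\big).$$
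The weights $\lambda_j$ are positive and nondecreasing, because $x\psi(x)$ has Lipschitz constant $3R$. Apply Lemma \ref{lemrank} with these weights, and write $h_j=|y_j'|^2$. By \eqref{eqinter} and \eqref{eqfreq}, the control with coordinates $y_j'$ in $X^\infty_{k+2}$ has energy at most $\sum2\pi(j+d)h_j$. Lemma \ref{lemglue} and optimality give
$$Z:=E(a^-)+\sum_{j\le s}2\pi(j+d)h_j\ge1.$$
Since $h_j$ is nonincreasing, Chebyshev's sum inequality gives $\sum_{j\le s}j(j/s)^2h_j\le\frac{s+1}{2s}\sum_{j\le s}jh_j$. Hence
$$Z=E(a^-)+\sum_{j\le s}\lambda_jh_j+\delta\sum_{j\le s}2\pi j(j/s)^2h_j\le1+\eps-\delta\Psi+\delta\frac{s+1}{2s}Z.$$
Using $Z\ge1$ and $\delta<1$ we conclude that
\begin{equation}\label{eqpsi}
\Psi\le\frac{s+1}{2s}+\frac\eps\delta.
\end{equation}

4. Let $\tau=\eta/s$. The $j$-th Fourier mode of $a^+$ has energy $2\pi j|y_j|^2$, and $\sin^2(\pi j\tau)\le\pi^2\eta^2\psi(j/s)$. By Parseval's identity,
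$$\int_0^{1-\tau}|a^+_{t+\tau}-a^+_t|^2dt\le4\pi^2\eta^2\Psi.$$
The difference $a-a^+$ is a polynomial of degree less than $k_\eps$ and energy at most $1$. Its derivative is thus bounded by a constant $C_\eps$, and $|a^+_{t+\tau}-a^+_t|\ge\tau(|\dot a|-Cs^2\tau-C_\eps)$. It follows that
$$\frac{|\dot a|}s\le2\pi\sqrt{\frac\Psi{1-\tau}}+C\eta+\frac{C_\eps}s.$$
Insert \eqref{eqpsi}, and let first $c\to\infty$, then $\eps\to0$ and finally $\eta\to0$.
\end{proof}

\begin{theorem}\label{thmmany}
Let $c\to\infty$, and let $N=N(c)$ satisfy $\pi\sqrt c/N\to\beta\in[0,\pi/2)$.

(i) If $\beta>0$, then $\Pi(N,c)^2\to F(\beta):=-2\beta^{-2}\log\cos\beta$.

(ii) If $\beta=0$, then $\Pi(N,c)^2-1\sim\pi^2c/(6N^2)$.

\noindent Moreover there is an absolute constant $C$ such that, for all $c\ge1$ and $N\ge3\sqrt c$,
\begin{equation}\label{eqorder}
\frac{\pi^2c}{12N^2}\le\Pi(N,c)^2-1\le C\frac c{N^2}.
\end{equation}
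\end{theorem}
\begin{proof}
1. Let $\beta>0$. For each fixed $d\ge0$, Riemann sums give
$$\Gamma_d:=\frac{\sum_{j\le s}N\tan(\pi(j+d)/N)}{\sum_{j\le s}\pi(j+d)}\longrightarrow\frac2{\beta^2}\int_0^\beta\tan x\,dx=F(\beta).$$
The case $d=0$ and Theorem \ref{thmred} give the lower bound in (i).

For the upper bound let $E(a)=1$, cut $a$ as in Lemma \ref{lemlow}, and put $d=k+1$. Apply Lemma \ref{lemrank} with $\lambda_j=2\pi(j+d)$. For large $c$ we have $s+k_\eps+1<N/2$, so there is a control $v$ with coordinates $y_j'$ in $X^N_{k+2}$. By \eqref{eqinter}, \eqref{eqfreq} and Chebyshev's sum inequality, which applies because $\tan x/x$ increases,
$$E(v)\le\sum_{j\le s}2N\tan\frac{\pi(j+d)}N\,|y_j'|^2\le\Gamma_d\sum_{j\le s}2\pi(j+d)|y_j'|^2\le\Gamma_d\big(1+\eps-E(a^-)\big).$$
Since $k\le k_\eps$ and $\Gamma_d\ge1$, Lemma \ref{lemglue} gives $\limsup\kappa(N,c)\le(1+\eps)F(\beta)$. This proves (i).

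2. Let $N\ge400s$. To estimate $\kappa$ it suffices to treat optimal controls with $E(a)=1$. Cut at $k=\lfloor N/4\rfloor$. By Proposition \ref{propcurv}, the control of Lemma \ref{lemhigh} has $E(v)\le Cs^4/N^4$. Lemma \ref{lemglue} and the same proposition then give
$$\kappa(N,c)\le1+\frac{\Lambda_c^2}{12N^2}+C\frac{s^4}{N^4}.$$
On the other hand $\tan x\ge x+x^3/3$ gives, for all $N$,
$$\Gamma(N,s)\ge1+\frac{\pi^2s(s+1)}{6N^2}.$$
With the bounds on $\Lambda_c$ these prove (ii). As $s(s+1)\ge c/2$, they also prove \eqref{eqorder}, except for the upper bound when $3\sqrt c\le N<400s$. In that range we only need $\Pi$ to be bounded. Now $\Pi(N,c)\le\Pi(\lceil3\sqrt c\rceil,c)$, which is finite for each $c$ by Theorem \ref{thmfinite} and has a finite limit by (i).
\end{proof}

\section{Examples}

\begin{example}[Heisenberg system]
As in \cite{s1}, take $\sigma_1=(1,0,x_2)$ and $\sigma_2=(0,1,-x_1)$ in $\R^3$. The target is the ball of radius $r$, given by $u(x)=(|x|^2-r^2)/2$. Let $x$ tend to $\bar x=(0,0,r)$ from above along the axis, where $\nabla u\,\sigma=0$, and let $N\ge2$. By \eqref{eqexp}, $u(x)/T_N(x)^2$ tends to the supremum of $(2rA-|z|^2/2)/E$ over controls with $N$ pieces. The same holds for $T$ with arbitrary controls.

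Put $\vartheta=\pi-\arctan r$. By Lemma \ref{lemfreq}, for $\lambda>0$ the form $E-2\lambda A+\lambda|z|^2/(2r)$ is nonnegative on $X$ exactly when $\theta(\lambda)\le2\vartheta$. So the supremum over $X$ is $r/\theta^{-1}(2\vartheta)$, and equal intervals are best. We obtain
$$\frac{T_N(x)}{T(x)}\longrightarrow\sqrt{\frac N\vartheta\tan\frac\vartheta N}.$$
For $r=1$ and $N=2$ the supremum is $(\sqrt2-1)/4$, in agreement with the eigenvalue $1-\sqrt2$ computed in \cite{s1}. That trajectory takes about $43\%$ longer than the optimal one, and a second switch reduces the loss to about $13\%$. As $r\to0$ the one-switch ratio grows like $2/\sqrt{\pi r}$, while for $N\ge3$ the ratio tends to $\Pi(N,1)$.
\end{example}

\begin{example}[Three faces]
We show that $\Pi(3,3)\ge3$. Thus Theorem \ref{thmtwo} fails for $c=3$, and $\Gamma$ is not always the exact value of $\Pi^2$. Take \eqref{eqmodel} with $m=c=3$, identifying $\wedge$ with the cross product. Let $B$ give the coordinates in a basis of unit vectors within angle $\eps$ of $e_3$. Start at $(\delta e_3,-\eps\delta^2{\bf 1})$, where again we may take $\delta=1$. A segment to $z=0$ followed by a small loop gives $T\le1+O(\sqrt\eps)$ for every $M$.

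Suppose that $T_3\le3$ along a sequence $M\to\infty$. The corresponding paths subconverge to a polygon with vertices $e_3,p_1,p_2,0$. The vector $\int z\wedge dz=(e_3-p_2)\wedge p_1$ is nonzero and lies within angle $\eps$ of $e_3$. Hence $p_1$ and $e_3-p_2$ are almost horizontal, and the four vertices have heights $1,\ O(\eps),\ 1+O(\eps),\ 0$. So $\liminf_{M\to\infty}T_3\ge3-O(\eps)$, and we let $\eps\to0$.
\end{example}

\section{Conclusions and future works}

Near a point of a smooth boundary where (H) holds, one switch gives attainability, but two are needed for the time to stay within a universal factor of the minimum. At a corner with $c$ faces this number becomes $2\lfloor\sqrt c\rfloor$. We found the factor exactly for $c\le2$, and asymptotically for large $c$ away from the threshold.

Its exact value for fixed $c\ge3$ remains open. Our bounds concern the limit $x\to\bar x$, and the speed of convergence depends on the system. Targets defined by several equations would require an open mapping argument in place of \eqref{eqgain}. We have not treated them, nor systems with drift.

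\end{document}
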